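# Size of Gaussian networks for exact learning without local minima

Claude

*Autonomous unpublished manuscript*

## Abstract

This article gives a size of the hidden layer at which exact learning can be reached by decreasing the error from any initial weights. The network has one hidden layer of Gaussian units, with fixed width and trainable centres, and $N_S$ linear outputs. The $N_P$ inputs are drawn from a Gaussian law or from the sphere in dimension $N_I$, with $N_I\le N_P\le cN_I^2/\ln N_I$. We prove that, with high probability and for all targets simultaneously, $CN_S(N_P/N_I)^2$ hidden units have three consequences. Every local minimum of the squared error is an exact solution, a path of strictly decreasing error leads from any weights to an exact solution, and all strict sublevel sets are connected. The set of exact solutions is connected for almost every target, and for every target at the cost of a further factor $N_S$. When $N_P/N_I$ is bounded and $N_S\le N_I$, the first size is within a constant factor of the size needed for exact solutions to exist at all.

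## 1 RELATED WORKS

Elisseeff and Paugam-Moisy [8], extending Baum's work on dichotomies [3], placed the number of hidden units needed for exact learning of real targets between $N_PN_S/(N_I+N_S)$ and about twice this value. Their method is to invert the network locally, as a function of its weights, and then to double the hidden layer. Madden and Thrampoulidis [13] proved a bound of this kind for one output and a large class of transfer functions. These are existence theorems. As noted in [8], they do not say how to reach a solution. We ask whether, at a comparable size, the error surface still contains traps.

The known guarantees that cover all weights and all targets need much larger networks. The classical results assume linearly independent inputs [9], or about one hidden unit per example [16, 21]. In their modern form, $N_P$ hidden units exclude spurious valleys [18], and $N_P+1$ make the sublevel sets connected [15]. For quadratic units, $\sqrt{2N_P}$ suffice against bad local minima of a regularized error [7]. For radial basis networks, the guarantee of [4] assumes that the classes are separable by spheres. On the negative side, when $N_P$ is of order $N_I^2$ or more, bad local minima can exist at every width [5].

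Near the size of [8], the available results concern random weights [14], differentiable minima under random perturbation of the units [17], or most activation regions [10]. We know of no earlier guarantee for all weights and all targets of a standard non-polynomial network with $N_P\ge 2N_I$ and $o(N_P)$ hidden units. Our result needs only a bounded number of hidden units per output when $N_P/N_I$ is bounded.

Several ideas are borrowed. Comparing the index of a Hessian with the number of constraints is classical in control theory [1]. Joining two networks through their unused units appears in [11, 15]. Our estimate on random inputs is related to ellipsoid fitting [2]. An ellipsoid through the inputs gives one negative eigenvalue for the nonzero matrices of Definition 1, and we need many.

Section 2 sets out the model, Section 3 states and proves the theorems, and Section 4 discusses their scope.

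## 2 THE NETWORK AND ITS ERROR SURFACE

### 2.1 ARCHITECTURE AND NOTATIONS

The learning set consists of inputs $x_1,\dots,x_{N_P}\in\mathbb R^{N_I}$ and a target matrix $\mathcal T\in\mathbb R^{N_P\times N_S}$. Hidden unit $h$ computes $\exp(-|x-c_h|^2/2\sigma^2)$, where the width $\sigma>0$ is arbitrary but fixed. The output units are linear. The weights $W$ are the centres and the output weights, $N_H(N_I+N_S)$ numbers in all.

As in [8], $g(W)\in\mathbb R^{N_P\times N_S}$ denotes the output matrix on the learning set. The error is $E(W)=\|g(W)-\mathcal T\|^2$, and $W$ is an *exact solution* if $E(W)=0$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm and $\circ$ for the entrywise product. The *index* of a quadratic form is its number of negative eigenvalues.

### 2.2 EXPONENTIAL COORDINATES AND LIMIT NETWORKS

Put $\tilde x_p=(x_p,1)$ and $\omega_p=\exp(-|x_p|^2/2\sigma^2)$. For $u=(w,b)\in\mathbb R^{N_I+1}$, define $v(u)\in\mathbb R^{N_P}$ by
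$$v(u)_p=\omega_p\,e^{u\cdot\tilde x_p}.$$
A unit with centre $\sigma^2w$ and output weights $e^{b+\sigma^2|w|^2/2}a$, where $a\in\mathbb R^{N_S}$, contributes $v(u)a^T$ to the output matrix. Hence
$$g=\sum_{h=1}^{N_H}v(u_h)\,a_h^T. \tag{1}$$
The space of the $(u_h,a_h)$ is the product of the weight space with a factor $\mathbb R^{N_H}$ on which $g$ does not depend. All the properties studied below are equivalent in the two spaces, and we work with (1). Only the positivity of the $\omega_p$ is used, so the results also hold for the perceptron of [8] with transfer function $\exp$.

To follow weights that tend to infinity, let $\mathcal V\subset\mathbb R^{N_P}$ be the closure of the set of all $v(u)$. It is a closed cone of nonnegative vectors, stable under entrywise multiplication by $(e^{u\cdot\tilde x_p})_p$.

A *limit network* is a family $(v_h,a_h)_{h\le N_H}$ in $\mathcal V\times\mathbb R^{N_S}$. Its output is $\bar g=\sum_hv_ha_h^T$. A unit is *idle* if $v_h=0$ or $a_h=0$, and *active* otherwise.

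## 3 FUNDAMENTAL RESULT

### 3.1 A PROPERTY OF FUNCTION $g$

Connectedness reduces to the possibility of emptying half of the hidden layer.

**Lemma 1** *Let $\Omega\subset\mathbb R^{N_P\times N_S}$ be open and convex. Suppose that each connected component of $\bar g^{-1}(\Omega)$ contains a limit network with at most $N_H/2$ active units. Then $g^{-1}(\Omega)$ is path-connected.*

*Proof.* Take two such limit networks. Two moves leave the output unchanged. An idle unit can be brought to any other idle state, by scaling through $(0,0)$. An active unit $(v,a)$ can be transferred to an idle position, through the pairs $(v,(1-t)a)$ and $(v,ta)$.

With these moves we make the active positions of the two networks disjoint. We then give both networks the same vectors $v_h$, with $a_h=0$ at idle positions. Linear interpolation of the output weights now moves the output along a segment of $\Omega$. So $\bar g^{-1}(\Omega)$ is connected.

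Each point of $\bar g^{-1}(\Omega)$ lies in an open box, in the coordinates $(v_{hp},a_{hs})$, all of whose limit networks belong to $\bar g^{-1}(\Omega)$. The true networks in this box form a nonempty set, by density. This set is convex in the coordinates $(u_h,a_h)$, because bounds on $v(u)_p$ are linear inequalities in $u$. It therefore lies in one path component of $g^{-1}(\Omega)$.

Two boxes that share a limit network also share a true network. We thus obtain a locally constant map from $\bar g^{-1}(\Omega)$ onto the set of path components of $g^{-1}(\Omega)$. It is constant. ∎

### 3.2 DEFINITION AND THEOREMS

**Definition 1** *A* relation *is a vector $\mu\in\mathbb R^{N_P}$ such that $\sum_p\mu_p\tilde x_p=0$. The inputs are* $r$-indefinite *if, for every nonzero relation $\mu$, the matrix*
$$H(\mu)=\sum_p\mu_p\,x_px_p^T$$
*has index at least $r$.*

For a relation $\mu$ and $u=(w,b)$, we have $\sum_p\mu_p(u\cdot\tilde x_p)^2=w^TH(\mu)w$. The definition is invariant under invertible affine maps of the input space.

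**Theorem 1** *Let the inputs be $r$-indefinite, with $r\ge2$, and put*
$$M=\lceil 4N_PN_S/r\rceil+2N_S+2 .$$
*If $N_H\ge M$, then for every target $\mathcal T$:*

*(i) every local minimum of $E$, strict or not, is an exact solution;*

*(ii) from any $W$ with $E(W)>0$, a continuous path along which $E$ strictly decreases leads to an exact solution;*

*(iii) the set $\{E<e\}$ is path-connected for every $e>0$.*

*Moreover:*

*(iv) the set of exact solutions is path-connected for every $\mathcal T$ outside a closed set of measure zero, and for every $\mathcal T$ if $N_H\ge4N_SM$.*

**Theorem 2** *There are absolute constants $c_0,c,C>0$ with the following property. Let $2\le N_I\le N_P\le c_0N_I^2/\ln N_I$. Draw the inputs independently from a nondegenerate Gaussian law, or from the uniform law on a sphere. With probability at least $1-Ce^{-cN_I}$, they are $r$-indefinite for some $r\ge\max(2,\,cN_I^2/N_P)$. For properties (i)–(iii) to hold for all targets, we then have:*

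**Lower bound** $\quad N_H\ge\dfrac{N_PN_S}{N_I+N_S}\quad$ *is necessary.*

**Upper bound** $\quad N_H\ge CN_S\left(\dfrac{N_P}{N_I}\right)^2\quad$ *is sufficient.*

*At the latter size, the set of exact solutions is path-connected for almost every target. It is path-connected for every target if $N_H\ge CN_S^2(N_P/N_I)^2$.*

The lower bound is that of [8]: below it, the image of the smooth map $g$ has measure zero, so (ii) fails. The upper bounds follow from Theorem 1 and the estimate on $r$.

### 3.3 PROOF OF THEOREM 1

We use the following count twice. Let $L$ be a linear map into $\mathbb R^{N_P\times N_S}$, and let the $Q_h$ be quadratic forms. Then
$$\|L(u_1,u_2,\dots)\|^2+\sum_hQ_h(u_h)\ge0\ \text{ for all }u
\quad\Longrightarrow\quad \sum_h\operatorname{index}Q_h\le N_PN_S. \tag{2}$$
Indeed, $L$ must be injective on the direct sum of the negative eigenspaces.

#### 3.3.1 Units with small support

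**Lemma 2** *Let $S$ be a set of at most $r-1$ examples. The vectors $\tilde x_p$, $p\in S$, are linearly independent, and every nonnegative vector supported in $S$ belongs to $\mathcal V$. The map $g$ is onto whenever $N_H\ge M/2$.*

*Proof.* The index of $H(\mu)$ is at most the number of negative entries of $\mu$. So a nonzero relation has at least $r$ negative entries, and cannot be nonnegative outside $S$. This gives the independence. By Motzkin's theorem of the alternative, it also gives a vector $\ell_S$ with $\ell_S\cdot\tilde x_p=0$ on $S$ and $\ell_S\cdot\tilde x_p<0$ outside $S$.

For a positive vector $y$, independence provides $u_S(y)$, continuous in $y$, such that $v(u_S(y))$ agrees with $y$ on $S$. As $t\to\infty$, the vector $v(u_S(y)+t\ell_S)$ tends to $y$ on $S$ and to $0$ elsewhere. Since $\mathcal V$ is closed, the second claim follows.

Now partition the examples into $\lceil N_P/(r-1)\rceil$ such sets, and put
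$$\Phi_t(y)=\sum_Sv(u_S(y)+t\ell_S).$$
On a small closed ball around a positive vector $y_0$, the maps $\Phi_t$ tend uniformly to the identity. For large $t$, Brouwer's theorem applied to $y\mapsto y_0+y-\Phi_t(y)$ gives a solution of $\Phi_t(y)=y_0$.

Adding a large multiple of $v(0)$ makes every column of $\mathcal T$ positive, and one more unit subtracts this multiple. In total we use $N_S\lceil N_P/(r-1)\rceil+1\le M/2$ units. ∎

#### 3.3.2 Emptying the hidden layer

**Lemma 3** *For every open set $\Omega$, each connected component of $\bar g^{-1}(\Omega)$ contains a limit network with at most $2N_PN_S/r+N_S+1$ active units.*

*Proof.* In the component, choose a limit network with the least number $m$ of active units. Number these units $1,\dots,m$, and suppose that $m$ exceeds the bound. Let $Z$ be the output, and let the closed ball of radius $\varepsilon$ around $Z$ lie in $\Omega$.

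*Step 1: most supports can be made small.* Freeze the idle units and all output weights. On $\mathcal V^m$, consider
$$F(v)=\Big\|\sum_{h\le m}v_ha_h^T-Z\Big\|^2+\eta\sum_{h\le m}\sum_p\ln(1+v_{hp}),$$
where $\eta>0$ is small enough that $F<\varepsilon^2$ at the chosen network. The component of that network in $\{F\le\varepsilon^2\}$ is compact and lies in $\bar g^{-1}(\Omega)$. Let $v$ minimize $F$ on it.

Since $F(v)<\varepsilon^2$, the function $u\mapsto F\big((v_{hp}e^{u_h\cdot\tilde x_p})_{h,p}\big)$ has a local minimum at $u=0$. Put $\mu_h=v_h\circ\partial F/\partial v_h$. The first-order condition says that every $\mu_h$ is a relation. The Hessian has the form (2), with
$$Q_h(u_h)=\sum_p\mu_{hp}(u_h\cdot\tilde x_p)^2-\eta\sum_p\Big(\frac{v_{hp}}{1+v_{hp}}\Big)^2(u_h\cdot\tilde x_p)^2 .$$

Let $s=\lceil r/2\rceil\le r-1$, and suppose that $v_h$ has at least $s$ nonzero entries. If $\mu_h\ne0$, then $Q_h$ has index at least $r$. If $\mu_h=0$, it has index at least $s$, by the independence in Lemma 2. By (2), there are at most $N_PN_S/s\le2N_PN_S/r$ such units. Hence at least $N_S+2$ of the $m$ units have supports of size at most $s-1$.

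*Step 2: one of these units can be removed.* Their output vectors satisfy a nontrivial linear dependence whose coefficients sum to zero, and so take both signs. After renumbering,
$$a_1=\sum_{h\in J_+}\beta_ha_h-\sum_{h\in J_-}\beta_ha_h ,$$
where all $\beta_h>0$, the sets $\{1\},J_+,J_-$ are disjoint, and $2\in J_+$. For $t$ from $0$ to $1$, first apply
$$a_2\mapsto a_2-t\sum_{h\in J_-}\frac{\beta_h}{\beta_2}a_h,\qquad v_h\mapsto v_h+t\frac{\beta_h}{\beta_2}v_2\quad(h\in J_-).$$
At the end, $a_1=\sum_{h\in J_+}\beta_ha_h$. Then apply
$$v_1\mapsto(1-t)v_1,\qquad v_h\mapsto v_h+t\beta_hv_1\quad(h\in J_+).$$
Both moves preserve the output. Each modified $v_h$ stays nonnegative, with at most $2s-2\le r-1$ nonzero entries, so it stays in $\mathcal V$ by Lemma 2. Unit $1$ ends idle, which contradicts the minimality of $m$. ∎

Lemmas 1 and 3 show that, for $N_H\ge M$,
$$g^{-1}(\Omega)\text{ is path-connected for every open convex set }\Omega. \tag{3}$$
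Taking a ball for $\Omega$ proves (iii).

#### 3.3.3 Local minima

**Lemma 4** *Let $N_H>N_PN_S/r+N_S$. Fix the output weights, and write $G(u)=\sum_hv(u_h)a_h^T$. For every $u^0$ and every nonzero $\lambda\in\mathbb R^{N_P}$, there are points $u$ arbitrarily close to $u^0$ such that $G(u)=G(u^0)$ and $\lambda\cdot v(u_h)\ne0$ for some $h$.*

*Proof.* Suppose instead that, on a closed ball $B$ around $u^0$, the equality $G(u)=G(u^0)$ forces $\lambda\cdot v(u_h)=0$ for all $h$.

For each set $J$ of $N_S+1$ units, the vectors $(y\cdot a_h)_{h\in J}$, $y\in\mathbb R^{N_S}$, form a proper subspace of $\mathbb R^J$. Choose $\gamma\in\mathbb R^{N_H}$ whose restrictions avoid all these subspaces. There is then a $\delta>0$ such that, for every $y$,
$$|\gamma_h+y\cdot a_h|\ge\delta\quad\text{for all but at most }N_S\text{ units}. \tag{4}$$

For $j=1,2,\dots$, let $u^j$ minimize over $B$ the function
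$$F_j(u)=j\|G(u)-G(u^0)\|^2+\sum_h\gamma_h\,\lambda\cdot v(u_h)+\sum_h|u_h-u_h^0|^4 .$$
We have $F_j(u^j)\le F_j(u^0)=0$. Any limit point of $(u^j)$ therefore has output $G(u^0)$. The middle term vanishes there, so the last term vanishes too. Thus $u^j\to u^0$, and $u^j$ is interior to $B$ for large $j$.Put
$$\mu_h^j=v(u_h^j)\circ\big(2j\,(G(u^j)-G(u^0))\,a_h+\gamma_h\lambda\big).$$
The first-order condition gives $\sum_p\mu^j_{hp}\tilde x_p=o(1)$. The Hessian has the form (2), with $Q_h=\sum_p\mu^j_{hp}\tilde x_p\tilde x_p^T+o(1)$.

Apply (4) in a coordinate $p$ where $\lambda_p\neq0$. Along a subsequence, there are $N_H-N_S$ fixed units for which $|\mu_h^j|$ is bounded below and $\mu_h^j/|\mu_h^j|$ converges. The limits are nonzero relations. For large $j$, each of these units therefore has a form $Q_h$ of index at least $r$. By (2), $(N_H-N_S)r\le N_PN_S$, a contradiction. ∎

Suppose that $W$ is a local minimum with $E(W)>0$, and let $\lambda$ be a nonzero column of $g(W)-\mathcal T$. All nearby weights with the same output are local minima as well. At each of them, differentiating with respect to the output weights gives $\lambda\cdot v(u_h)=0$ for all $h$. This contradicts Lemma 4 and proves (i).

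#### 3.3.4 Decreasing paths

The maps $g$ and $E$ are definable in the real exponential field, which is o-minimal [20]. We use four standard facts [6].

- A definable set has finitely many components, each definable and path-connected.
- A point in the closure of a definable set is the endpoint of a definable arc in that set.
- A definable function of one variable is constant or strictly monotone near an endpoint.
- For a continuous definable map, the range has a finite definable partition, over each piece of which the map is the projection of a product, up to homeomorphism (Hardt's theorem).

Choose $0=e_0<\dots<e_K<e_{K+1}=\infty$ such that $E$ is a projection over each interval $I_j=(e_j,e_{j+1})$.

Suppose that $E(W)\in I_j$. The component $U$ of $W$ in $E^{-1}(I_j)$ is open, and is the product of $I_j$ with a path-connected set. By (iii) and Lemma 2, the set $\{E<e_{j+1}\}$ is connected and contains an exact solution. It therefore contains a boundary point $W'$ of $U$, and necessarily $E(W')=e_j$.

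Take an arc in $U$ ending at $W'$. After shortening it, $E$ is strictly decreasing along it and starts below $E(W)$. The product structure joins $W$ to the start of this arc with $E$ strictly decreasing.

If instead $E(W)=e_j>0$, then by (i) the point $W$ lies in the closure of $\{E<e_j\}$. A strictly decreasing arc leads from $W$ into $E^{-1}(I_{j-1})$. Finitely many such steps prove (ii).

#### 3.3.5 The set of exact solutions

Apply Hardt's theorem to $g$. Outside a closed set of measure zero, each target $\mathcal T$ is the centre of an open ball $B$ such that $g^{-1}(B)$ is homeomorphic to $B\times g^{-1}(\mathcal T)$. By (3), $g^{-1}(\mathcal T)$ is path-connected. Call these targets *typical*.

For the other targets we use the openness theorem of [1, Theorem 20.3]. Let $G$ be a smooth map, considered at a given point. Suppose that for every nonzero $\Lambda$ orthogonal to the image of $DG$, the form $\Lambda\cdot D^2G$ restricted to $\ker DG$ has index at least the corank of $DG$. Then $G$ sends neighbourhoods of the point onto neighbourhoods of its image. It suffices that the unrestricted form have index at least the dimension of the target space.

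In a component of $g^{-1}(\mathcal T)$, choose a network with the fewest active units, and suppose that there are at least $2N_SM$ of them. Start from $U=\mathbb R^{N_S}$. Whenever a hyperplane of $U$ misses fewer than $2M$ of the vectors $a_h\in U$, counted with multiplicity, replace $U$ by that hyperplane. Fewer than $2M$ active units are lost at each step, so the process stops at some $U\ne0$.

Divide the active units with $a_h\in U$ into a group $J$ of $M$ units and the remaining group $J'$. Every hyperplane of $U$ misses at least $M$ of the $a_h$ with $h\in J'$. Consider
$$G(u)=\sum_{h\in J'}v(u_h)a_h^T\in\mathbb R^{N_P}\otimes U .$$
If a nonzero $\Lambda\in\mathbb R^{N_P}\otimes U$ is orthogonal to the image of $DG$, then the vectors $v(u_h)\circ\Lambda a_h$ are relations, and at least $M$ of them are nonzero. So $\Lambda\cdot D^2G$ has index at least $Mr\ge N_PN_S$, and $G$ is open at the current weights.

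View $J$ as a network with output space $U$. Its output map is analytic and onto. It has a regular point by Sard's theorem, hence a dense set of regular points. An arbitrarily small change of its weights therefore makes its output typical. By openness, a small change in $J'$ restores the total output. Components of $g^{-1}(\mathcal T)$ are relatively open, so we remain in the same one.

By Lemma 2, the typical output of $J$ can be produced with an idle unit, and its set of solutions is path-connected. So one more unit can be made idle, a contradiction.

Every component thus contains a network with fewer than $2N_SM\le N_H/2$ active units. The transfers and the interpolation of Lemma 1 join any two of these within $g^{-1}(\mathcal T)$, an idle unit now being moved through $u_h$ with $a_h=0$. This proves (iv). ∎

### 3.4 PROOF OF THEOREM 2

By affine invariance, assume that the law is $\mathcal N(0,I/N_I)$ or uniform on the unit sphere. Write $x_p=\rho_p\theta_p$, with independent uniform unit vectors $\theta_p$, and let $\Theta$ be the matrix with rows $\theta_p^T$. Put
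$$\alpha=\frac{N_P}{N_I},\qquad k=\Big\lfloor\frac{\kappa N_I}{\ln(e\alpha)}\Big\rfloor,\qquad Y(\nu)=\sum_p\nu_p\Big(\theta_p\theta_p^T-\frac{I}{N_I}\Big),$$
where $\kappa\le1/4$ is a small absolute constant. Below, $c$ and $C$ are absolute constants that do not depend on $c_0$. Taking $c_0$ small makes $N_I$ as large, and $\alpha/k$ as small, as we wish. We also have $1/k\le C\alpha/N_I$.

Let $\|\cdot\|_{(j)}$ be the sum of the $j$ largest singular values, and $\|\cdot\|_*$ the sum of all of them. We compare $\|Y(\nu)\|_*$ with the norm
$$K(\nu)=\min_{\nu=\nu'+\nu''}\big(|\nu'|_1+\sqrt{N_I}\,|\nu''|\big)=\max\big\{\nu\cdot y:\ |y|_\infty\le1,\ |y|\le\sqrt{N_I}\big\}.$$
This norm is monotone in each $|\nu_p|$, and $|\nu|\le K(\nu)\le|\nu|_1$.

Write $\nu=\nu^{\rm hd}+\nu^{\rm tl}$, where the head $\nu^{\rm hd}$ keeps the $k$ entries of largest absolute value. The head is the best $k$-term approximation, so $|\nu^{\rm tl}|\le|\nu'|_1/\sqrt k+|\nu''|$ for every decomposition. Hence
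$$|\nu^{\rm tl}|\le K(\nu)/\sqrt k. \tag{5}$$

We use two standard facts. First, by [19, Theorems 5.39 and 5.65], if $\kappa$ is small enough then, with probability at least $1-Ce^{-cN_I}$,
$$\|\Theta\|_{\rm op}\le C\sqrt\alpha,\quad\text{and any }k\text{ rows of }\Theta\text{ have singular values in }[0.9,\,1.1]. \tag{6}$$
Second, an $L$-Lipschitz function of $(\theta_1,\dots,\theta_{N_P})$ deviates from its mean by more than $t$ with probability at most $2\exp(-cN_It^2/L^2)$ [12]. Since $\|\theta\theta^T-\theta'\theta'^T\|_*\le2|\theta-\theta'|$, the function $\|A+Y(\nu)\|_{(j)}$ is $2|\nu|$-Lipschitz for any fixed $A$ and $\nu$.

Each event used below fails with probability at most $Ce^{-cN_I}$.

#### 3.4.1 Relations are spread out

Suppose that $\Theta^T\nu=0$, and let $\nu=\nu'+\nu''$ attain $K(\nu)$. Cut $\nu'$ into blocks of $k$ entries, in decreasing order of absolute value. The Euclidean norms of all blocks after the first sum to at most $|\nu'|_1/\sqrt k$. By (6),
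$$|\nu'|\le C|\Theta^T\nu'|+C|\nu'|_1/\sqrt k,\qquad |\Theta^T\nu'|=|\Theta^T\nu''|\le C\sqrt\alpha\,|\nu''|.$$
Therefore
$$|\nu|\le C\sqrt{\alpha/N_I}\;K(\nu). \tag{7}$$

#### 3.4.2 Upper estimates

For a fixed unit vector $\nu$, we have $\mathbb E\|Y(\nu)\|_{(j)}\le\sqrt j\,(\mathbb E\|Y(\nu)\|^2)^{1/2}\le\sqrt j$. Apply concentration with $t=C\sqrt\alpha$, and take a union bound over $j$ and over a $\frac12$-net of at most $5^{N_P}$ unit vectors. Since $\nu\mapsto\|Y(\nu)\|_{(j)}$ is a seminorm, we get
$$\|Y(\nu)\|_{(j)}\le C(\sqrt j+\sqrt\alpha)\,|\nu|\qquad\text{for all }\nu\text{ and }j. \tag{8}$$
The case $j=N_I$, together with $\|Y(\nu)\|_*\le2|\nu|_1$, gives
$$\|Y(\nu)\|_*\le CK(\nu). \tag{9}$$
The matrix $Y(\nu^{\rm hd})$ is the traceless part of $\Theta^T\operatorname{diag}(\nu^{\rm hd})\Theta$, so $\|Y(\nu^{\rm hd})\|\le1.21\,|\nu|$ by (6). Applying (8) and (5) to the tail, we obtain
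$$\|Y(\nu)\|_{(j)}\le C\sqrt j\,|\nu|+C\sqrt{\alpha/k}\;K(\nu). \tag{10}$$

#### 3.4.3 Lower estimate

We prove that, for an absolute constant $c_1>0$,
$$\|Y(\nu)\|_*\ge c_1K(\nu)\qquad\text{for all }\nu. \tag{11}$$

*In expectation.* Fix $\nu$, and let $y$ attain the maximum that defines $K(\nu)$. For a unit vector $z$, Bernstein's inequality gives
$$\mathbb P\big(|z^TY(y)z|>t\big)\le2\exp\big(-cN_I\min(t,t^2)\big).$$
A $\frac14$-net of at most $9^{N_I}$ vectors then yields $\mathbb E\|Y(y)\|_{\rm op}^2\le C$. Using the variance bound that follows from concentration,
$$\Big(1-\frac1{N_I}\Big)K(\nu)=\mathbb E\operatorname{tr}\big(Y(\nu)Y(y)\big)\le C\big(\mathbb E\|Y(\nu)\|_*^2\big)^{1/2}\le C\,\mathbb E\|Y(\nu)\|_*+\frac{C|\nu|}{\sqrt{N_I}} .$$
Since $|\nu|\le K(\nu)$ and $N_I$ is large, $\mathbb E\|Y(\nu)\|_*\ge cK(\nu)$.

*For one vector.* Let $K(\nu)=1$. Condition on the $k$ directions of its head, and assume that they satisfy the singular value bounds in (6). Compressing to their span gives
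$$\|Y(\nu^{\rm hd})\|_*\ge(0.81-k/N_I)\,|\nu^{\rm hd}|_1\ge\tfrac12K(\nu^{\rm hd}).$$
Let $\bar m$ be the conditional mean of $\|Y(\nu)\|_*$. Jensen's inequality gives $\bar m\ge\|Y(\nu^{\rm hd})\|_*$. The triangle inequality then gives $2\bar m\ge\mathbb E\|Y(\nu^{\rm tl})\|_*\ge cK(\nu^{\rm tl})$. Hence $\bar m\ge4c_1$ for an absolute $c_1>0$.

By (5), $\|Y(\nu)\|_*$ is a $(2/\sqrt k)$-Lipschitz function of the remaining directions. So it is below $2c_1$ with conditional probability at most $2e^{-cN_Ik}$.

*For all vectors.* The unit sphere of $K$ has a $\delta$-net, in the norm $K$, of size at most $(3/\delta)^{N_P}$. Choose $\delta$ so that (9) bounds the approximation error by $c_1$. The ratio $N_P/(N_Ik)=\alpha/k$ is small, so a union bound over the net proves (11).

#### 3.4.4 The index

Put $\varepsilon=\min(1/2,\,c_1/32)$. We may assume that
$$\max_p|\rho_p^2-1|\le\varepsilon,\qquad\sum_p(\rho_p^2-1)^2\le C\alpha\le\varepsilon^2N_I. \tag{12}$$
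On the sphere this is trivial. In the Gaussian case it holds with the required probability, because the variables $\sqrt{N_I}(\rho_p-1)$ are independent and uniformly subgaussian.

Let $\mu$ be a nonzero relation, and put $\nu_p=\rho_p^2\mu_p$. Inequality (7) applies to $(\rho_p\mu_p)_p$. By monotonicity of $K$, it also holds for $\nu$, with a larger constant. Moreover,
$$H(\mu)=Y(\nu)+\frac{\tau}{N_I}I,\qquad\tau=\operatorname{tr}H(\mu)=\sum_p\mu_p(\rho_p^2-1).$$
By (12), $|\tau|\le\varepsilon K(\mu)\le2\varepsilon K(\nu)$.

Let $j$ be the index of $H(\mu)$. Then $\|H(\mu)\|_*\le\tau+2\|H(\mu)\|_{(j)}$, and so
$$\|Y(\nu)\|_*\le4|\tau|+2\|Y(\nu)\|_{(j)} .$$
Insert (11), (10) and (7), and divide by $K(\nu)$:
$$c_1\le8\varepsilon+C\sqrt{j\alpha/N_I}+C\sqrt{\alpha/k}.$$
The first and last terms are each at most $c_1/4$ when $c_0$ is small. Hence $j\ge cN_I/\alpha=cN_I^2/N_P$, which is at least $2$ when $c_0$ is small. ∎

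## 4 DISCUSSION

For Gaussian inputs, the range of $N_P$ in Theorem 2 is optimal up to the logarithm, by an argument in the manner of [5]. If $N_P\ge\binom{N_I+2}2$, then almost surely no quadric contains the inputs, so some relation $\mu$ has $H(\mu)=I$. Take one output, the weights $W_0$ given by $u_h=0$ and $a_h=1$, and the target $\mathcal T=g(W_0)-(\mu_p/\omega_p)_p$. Near $W_0$,
$$E(W)-E(W_0)\ge2\sum_ha_he^{b_h}\big(\tfrac12|w_h|^2+O(|w_h|^3)\big)\ge0 .$$
So $W_0$ is a local minimum with positive error, whatever the number of hidden units.

The squared error is not essential. For any differentiable convex function of the output matrix, such as the cross-entropy, Lemma 4 shows that every local minimum is global, and (3) shows that the strict sublevel sets are connected.

Property (i) also extends to normalized, or softmax, layers $\sum_ha_he^{u_h\cdot\tilde x}/\sum_he^{u_h\cdot\tilde x}$ with trainable biases, with $N_S+1$ in place of $N_S$. One applies Lemma 4 to the output vectors $(a_h,1)$, taking for $\lambda$ a column of residuals divided by the denominators.

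The result has three limits.

1. For $N_S\le N_I$, the two bounds of Theorem 2 differ by a factor of order $N_P/N_I$. We do not know whether this factor can be removed.
2. The proof uses the fact that the exponential is its own derivative, so that one vector $\mu$ governs both the gradient and the Hessian of a unit. Nothing is claimed for sigmoids.
3. We prove that decreasing paths exist, without bounding their length. We do not prove that gradient descent follows one of them, since it could approach a saddle point or escape to infinity.

## 5 CONCLUSION

We have shown that $CN_S(N_P/N_I)^2$ Gaussian units remove all bad local minima and all spurious valleys, for every target, on up to $cN_I^2/\ln N_I$ Gaussian or spherical inputs. The mechanism is a count. Each unit offers many directions of negative curvature, and the learning set can block only $N_PN_S$ of them.

When the number of examples is proportional to the input dimension and $N_S\le N_I$, such a network has $O(N_PN_S)$ weights. In this regime, the size that Elisseeff and Paugam-Moisy found for the existence of an exact solution is also, up to a constant, a size at which one can be reached from any starting point without ever increasing the error.
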